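# Exactly Bayes-Optimal Actions from Optimistic Local Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic algorithms for Bayesian Reinforcement Learning (BRL) are known to be $\epsilon$-close to the Bayes-optimal policy outside a number of steps that diverges as $\epsilon\to0$. This paper asks whether $\epsilon$ can be zero. For BOLT, which adds $\eta$ artificial observations to Dirichlet priors, the answer is yes precisely when $\eta\ge\gamma/(1-\gamma)$, where $\gamma$ is the discount factor. Almost surely, all but finitely many of its actions are then exactly Bayes-optimal. For every smaller $\eta$ this fails on a two-state problem. The result follows from a characterization, through Gittins indices, of the local optimistic rules that have this property under arbitrary independent priors with densities. We also show that, for a polynomially large $\eta$ that does not depend on $\delta$, the number of actions that are not Bayes-optimal is polynomial with probability $1-\delta$.

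## 1. Introduction

A Bayesian agent in an unknown environment has a well-defined best action at every step. Finding it requires planning over infinitely many future beliefs, which practical algorithms avoid. The available guarantees are of three kinds.

**PAC-MDP** guarantees compare the agent, up to an error $\epsilon$, with the optimal policy of the true model (Strehl et al., 2009; Lattimore & Hutter, 2012).

**PAC-BAMDP** guarantees compare it, again up to $\epsilon$, with the Bayes-optimal policy. They were proved for BEB (Kolter & Ng, 2009) and for BOLT (Araya-López et al., 2012). Later work weakens the comparator (Kawaguchi & Araya-López, 2013) or treats other classes of models (Chen et al., 2016; Lee et al., 2018). All these bounds diverge as $\epsilon\to0$.

**Exact** guarantees exist for bandits, which are solved by the index of Gittins (1979). For general MDPs, local bandit models have been used as a heuristic (Duff & Barto, 1996).

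We show that BOLT, which solves one ordinary MDP per step, has a guarantee of the third kind: after finitely many steps it only takes actions that a full Bayesian planner could take. We know of no earlier result of this type for an efficient algorithm in general MDPs. The original analysis cannot give one, because it needs $\eta\to\infty$ as $\epsilon\to0$.

Section 2 sets up the model and Section 3 the criterion. Section 4 identifies the smallest optimistic sets of local transitions. Section 5 proves that optimism is necessary and sufficient for eventual exactness, and bounds the number of mistakes of BOLT. Section 6 gives three examples that mark the limits of these results.

## 2. Background

### 2.1. Markov Decision Processes

Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions. A *pair* is an element $x\in\mathcal S\times\mathcal A$, and $s_x$ is its state. Playing $x$ produces an outcome $o$ in a finite set $\mathcal O$, with unknown distribution $\mu_x$. The reward $R_x(o)$ and the next state $\nu(o)$ are known functions of the outcome, and $\nu:\mathcal O\to\mathcal S$ is onto. The usual MDP has $\mathcal O=\mathcal S$ with $\nu$ the identity, and a bandit has $|\mathcal S|=1$. The discount is $\gamma\in(0,1)$, and we write
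$$H=\frac1{1-\gamma},\qquad \eta^*=\frac{\gamma}{1-\gamma}=H-1 .$$

For $U:\mathcal S\to\mathbb R$, define the vector of temporal differences
$$Y_x[U](o)=R_x(o)+\gamma U(\nu(o))-U(s_x).$$
We write $\mathrm{sp}(Y)=\max Y-\min Y$, and $\|\cdot\|$ for the supremum norm.

A stationary policy $\pi$ is identified with its set of pairs, one per state. Its value in the model $\mu$ is $V^\pi_\mu$, and we set $Y^\pi_x=Y_x[V^\pi_\mu]$. Then $\mu_x\cdot Y_x^\pi=0$ for $x\in\pi$, and for every $U$,
$$\|V^\pi_\mu-U\|\le H\max_{x\in\pi}|\mu_x\cdot Y_x[U]|. \tag{1}$$
If $\mu_x\cdot Y^\pi_x<0$ for all $x\notin\pi$, then $\pi$ is the unique optimal stationary policy.

### 2.2. Model-based Bayesian RL

Except in Section 6.3, the rows $\mu_x$ are independent under the prior $b_0$, and each has a density on the simplex $\Delta(\mathcal O)$. The posterior $b_t$ at time $t$ is then also a product, with factors $b_{t,x}$. The main example is the Flat-Dirichlet-Multinomial (FDM) prior, in which each factor is Dirichlet with a vector of positive counts $\theta$, of total $n$.

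Probabilities refer to the following experiment. The model is drawn from $b_0$. Each pair $x$ receives a *stack* of i.i.d. outcomes with law $\mu_x$, and its $k$-th play reads the $k$-th entry.

Let $\mathbb V^{\boldsymbol A}(s,b)$ be the expected discounted return of an adaptive policy $\boldsymbol A$ under the belief $b$. Let $\mathbb V^*(s,b)$ be its supremum, and $\mathbb Q^*(x,b)$ the supremum over policies that start with $x$. A pair is *Bayes-optimal* if $\mathbb Q^*(x,b)=\mathbb V^*(s_x,b)$. Every state has such a pair (Duff, 2002).

## 3. Exact Algorithms

If an algorithm plays $x_t$ at time $t$, its *gap* is $g_t=\mathbb V^*(s_t,b_t)-\mathbb Q^*(x_t,b_t)\ge0$. With $r_t$ the rewards and $\mathcal F_t$ the history, the Bayesian Bellman equation telescopes to
$$\mathbb V^*(s_t,b_t)-E\Big[\sum_{k\ge0}\gamma^kr_{t+k}\,\Big|\,\mathcal F_t\Big]=E\Big[\sum_{k\ge0}\gamma^kg_{t+k}\,\Big|\,\mathcal F_t\Big]. \tag{2}$$

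**Definition 3.1.** *Step $t$ is a* mistake *if $g_t>0$. Let $M$ be the total number of mistakes over infinite time. An algorithm is* eventually exact *on a problem if $M<\infty$ almost surely.*

A PAC-BAMDP bound controls the number of steps with $g_t>\epsilon$, whereas $M$ counts these steps for $\epsilon=0$. The criterion concerns the actions taken. It does not say that the stationary policy computed at time $t$, if never revised, would attain $\mathbb V^*$. Nor does it say that the true model is learned: even Bayes-optimal play can settle on an inferior arm (Brezzi & Lai, 2000).

## 4. Optimistic BRL Algorithms

Fix $\mathcal O$ and a family $\mathcal B$ of densities on $\Delta(\mathcal O)$ that is closed under Bayes updates. A *local rule* assigns to each $\beta\in\mathcal B$ a nonempty compact convex set $C(\beta)\subseteq\Delta(\mathcal O)$. At time $t$ its algorithm sets $C_t(x)=C(b_{t,x})$ and solves
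$$U_t(s)=\max_{x:\,s_x=s}Q_t(x),\qquad Q_t(x)=\max_{p\in C_t(x)}\sum_o p(o)\big[R_x(o)+\gamma U_t(\nu(o))\big].$$
It then plays a maximizing pair, with ties broken arbitrarily. Thus $U_t$ is the fixed point of a $\gamma$-contraction $T_t$. Moreover, $\max_{p\in C_t(x)}p\cdot Y_x[U_t]\le0$ for every $x$, with equality for the pair played.

The rule is *shrinking* if, for every prior $\beta\in\mathcal B$, the sets assigned to the successive posteriors along a stack converge almost surely to the singleton containing the true row.

BOLT (Araya-López et al., 2012) adds $\eta$ copies of an outcome of its choice to the Dirichlet counts. It is therefore the shrinking rule
$$C_\eta(\theta)=\Big\{p\in\Delta(\mathcal O):p\ge\frac{\theta}{n+\eta}\Big\},\qquad \max_{p\in C_\eta(\theta)}p\cdot Y=\max Y-\frac{\theta\cdot(\max Y-Y)}{n+\eta}. \tag{3}$$
We assume that its MDP is solved exactly, which linear programming does in polynomial time.

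### 4.1. Gittins Sets

Draw $m\sim\beta$, and then $O_1,O_2,\dots$ i.i.d. from $m$. For a stopping time $\tau\ge1$ of the outcomes, possibly infinite, let
$$p^\tau(o)=\frac{E\sum_{k<\tau}\gamma^k\mathbf 1\{O_{k+1}=o\}}{E\sum_{k<\tau}\gamma^k}.$$
The *Gittins set* $G(\beta)$ is the closed convex hull of the vectors $p^\tau$. Its support function $\max_{p\in G(\beta)}p\cdot Y$ is the Gittins index of an arm with prior $\beta$ and rewards $Y$.

The next lemma says that any learning policy earns the same as if each pair had a fixed transition vector in its Gittins set. For a fixed policy, such averaged transitions go back to Kalikow (1981). The treatment of delays in the proof comes from proofs of the index theorem (Varaiya et al., 1985; Weber, 1992).

**Lemma 4.1** (Local Representation). *Run an adaptive policy $\boldsymbol A$ from $(s,b)$, and let $d_x=E\sum_t\gamma^t\mathbf 1\{x_t=x\}$. There are $p_x\in G(b_x)$ such that, for every $U$,*
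$$\mathbb V^{\boldsymbol A}(s,b)=U(s)+\sum_xd_x\,p_x\cdot Y_x[U].$$

*Proof.* The identity holds by telescoping if $d_xp_x(o)=E\sum_t\gamma^t\mathbf 1\{x_t=x,\,o_t=o\}$. It remains to show that $p_x\in G(b_x)$ when $d_x>0$.

Condition on the other stacks and on the internal randomness of the policy. By independence, this does not change the law of the stack $O_1,O_2,\dots$ of $x$. Let $t_k\le\infty$ be the time of play number $k+1$ of $x$, which is now a function of $O_1,\dots,O_k$. The numbers $\omega_k=\gamma^{t_k-k}\in[0,1]$ are nonincreasing in $k$. Hence $\tau_u=\min\{k:\omega_k\le u\}$ is either identically zero or a stopping time that is at least 1. Moreover,
$$\sum_k\gamma^{t_k}\mathbf 1\{O_{k+1}=o\}=\int_0^1\sum_{k<\tau_u}\gamma^k\mathbf 1\{O_{k+1}=o\}\,du .$$
Taking expectations expresses $d_xp_x$ as a mixture of nonnegative multiples of vectors $p^\tau$. Normalizing gives the claim. □

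**Lemma 4.2** (Optimism). *Suppose that $G(b_{t,x})\subseteq C_t(x)$ for all $x$.*

*(a) For every $x$,* $\ \mathbb Q^*(x,b_t)\le U_t(s_x)+\max_{p\in G(b_{t,x})}p\cdot Y_x[U_t]\le Q_t(x)$.

*(b) For every $U$, $\pi$ and $s$,* $\ \mathbb V^*(s,b_t)\ge U(s)-H\max_{x\in\pi}\max_{p\in C_t(x)}|p\cdot Y_x[U]|$.

*(c) If a set $K$ contains a pair at every state and $Y_y[U_t]\equiv0$ for all $y\in K$, then all pairs in $K$ are Bayes-optimal.*

*Proof.* For (a), apply Lemma 4.1 with $U=U_t$ to a policy that starts with $x$. Every term of the sum is nonpositive, and $d_x\ge1$. For (b), apply it to $\pi$ and use $\sum_xd_x=H$. For (c), each $y\in K$ belongs to a stationary policy contained in $K$. By (1), this policy has value $U_t$ in every model, and $U_t\ge\mathbb V^*$ by (a). □

### 4.2. The Threshold for BOLT

**Lemma 4.3** (Threshold). *If $\beta$ is Dirichlet with counts $\theta$, then $G(\beta)\subseteq C_{\eta^*}(\theta)$. Conversely, let $\eta<\eta^*$ and $\theta=(n-1,1)$, and let $\tau$ be the first time outcome 2 occurs. Then $p^\tau(2)<1/(n+\eta)$ for all large $n$.*

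*Proof.* For any $\tau$, let $q_k$ be the probability distribution on $k\ge0$ proportional to $\gamma^kPr(\tau>k)$, and let $\bar k$ be its mean. Since $q_{k+1}\le\gamma q_k$, we have $\bar k\le\gamma(\bar k+1)$, that is, $\bar k\le\eta^*$. After any $k$ observations, the predictive probability of $o$ is at least $\theta(o)/(n+k)$. Jensen's inequality gives
$$p^\tau(o)\ge\sum_kq_k\frac{\theta(o)}{n+k}\ge\frac{\theta(o)}{n+\bar k}\ge\frac{\theta(o)}{n+\eta^*}.$$

For the converse, $Pr(\tau>k)=(n-1)/(n-1+k)$ and $p^\tau(2)=\sum_kq_k/(n+k)$. By dominated convergence, $n^2(1/n-p^\tau(2))\to\eta^*$, whereas $n^2(1/n-1/(n+\eta))\to\eta$. □

For $\gamma=0.95$, BOLT is thus optimistic for the infinite horizon as soon as $\eta\ge19$. The value derived by Araya-López et al. (2012), for accuracy $0.01$, is about 150.

## 5. Analysis of BOLT

In the first theorem, $\gamma$, $\mathcal O$ and $\mathcal B$ are fixed. A *problem* is any choice of $\mathcal S,\mathcal A,\nu,R$, an initial state, and prior factors in $\mathcal B$.

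**Theorem 5.1** (Exactness is Optimism). *For a shrinking local rule $C$, the following are equivalent.*

*(i) $G(\beta)\subseteq C(\beta)$ for all $\beta\in\mathcal B$.*

*(ii) On every problem, $Q_t(x)\ge\mathbb Q^*(x,b_t)$ for all $t$ and $x$.*

*(iii) On every problem, the algorithm is eventually exact.*

[Proof in Section 5.1]

Such rules exist for all independent priors with densities. Let $\bar m$ be the mean of $\beta$. The numerator of $p^\tau$ equals $E\sum_{k<\tau}\gamma^km$, so
$$\|p^\tau-\bar m\|_1\le H\,E\|m-\bar m\|_1 .$$
The $\ell_1$ ball of this radius around $\bar m$, intersected with the simplex, therefore satisfies (i). It is shrinking: the true row is a function of its stack, so by martingale convergence the posterior mean tends to it and the posterior variance tends to zero.

**Theorem 5.2** (BOLT is Eventually Exact). *If $\eta\ge\gamma/(1-\gamma)$, BOLT is eventually exact on every problem with an FDM prior. If $0\le\eta<\gamma/(1-\gamma)$, there is a two-state, two-action MDP with an FDM prior on which $M=\infty$ almost surely.*

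[The first claim follows from Theorem 5.1 and Lemma 4.3. Proof of the second in Section 6.1]

For the quantitative result, write $S=|\mathcal S|$ and $X=|\mathcal S||\mathcal A|$.

**Theorem 5.3** (Polynomial Mistake Bound). *Consider an MDP with $\mathcal O=\mathcal S$, $S\ge2$, $\gamma\ge1/2$ and arbitrary rewards. Suppose the prior is FDM, with all counts at least 1 and all totals at most $n_0$. If $\eta\ge\max\{H,\,n_0^2X\}$, then for every $\delta\in(0,1)$, with probability at least $1-\delta$, BOLT satisfies*
$$M\le\mathrm{poly}(X,H,n_0,\eta,1/\delta).$$
*If only $\eta\ge H$ is assumed, the same holds with $|\mathcal A|^S$ as a further argument of the polynomial.*

[Proof in Section 5.3]

The uniform prior has $n_0=S$. Neither $\eta$ nor the bound involves an accuracy parameter or a gap between actions, and a single $\eta$ serves all $\delta$. The polynomial is explicit in the proof. Its degree is large, and we have not optimized it.

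### 5.1. Exactness is Optimism

The difficulty is that an action might remain tied with the best one in the limit. We first show that this happens only in a harmless way.

For each pair $z$ there is at most one $U$ with $Y_z[U]\equiv0$. Indeed, an outcome leading to $s_z$ determines $U(s_z)$, and the other outcomes determine the rest because $\nu$ is onto. Call this function $\phi_z$ when it exists. It does not depend on $\mu$.

**Lemma 5.4** (No Accidental Ties). *Almost surely, the following hold.*

*(a) For all $y$ and $z$, if $\mu_y\cdot Y_y[\phi_z]=0$ then $Y_y[\phi_z]\equiv0$.*

*(b) Let $x\notin\pi$, and let $D$ be either $\{\mu_x\}$ or $C(\beta)$ for a posterior $\beta$ of $b_{0,x}$. If $\max_{p\in D}p\cdot Y^\pi_x=0$, then $V^\pi_\mu=\phi_z$, where $z$ is the pair of $\pi$ at $s_x$.*

*Proof.* Each row has a density. So if a vector $Y$ is independent of $\mu_y$, then almost surely $\mu_y\cdot Y=0$ implies $Y\equiv0$. This gives (a).

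For (b) there are countably many choices of $(\pi,x,D)$, so fix one. Let $W$ solve
$$\mu_y\cdot Y_y[W]=0\quad(y\in\pi\setminus\{z\}),\qquad\max_{p\in D}p\cdot Y_x[W]=0 .$$
It is the unique fixed point of a contraction that does not involve $\mu_z$. Under the hypothesis of (b), $V^\pi_\mu$ solves the same system. Then $W=V^\pi_\mu$, and hence $\mu_z\cdot Y_z[W]=0$. Since $W$ is independent of $\mu_z$, almost surely $Y_z[W]\equiv0$. □

*Proof of Theorem 5.1.* Lemma 4.2(a) shows that (i) implies (ii).

*(i) implies (iii).* Let $K$ be the set of pairs played infinitely often. Almost surely every stack contains every outcome infinitely often, so $K$ contains a pair at every state.

For $x\in K$, the sets $C_t(x)$ converge to $D_x=\{\mu_x\}$. For $x\notin K$, they are eventually equal to a fixed set $D_x$. By contraction, $U_t$ converges to the solution $U$ of the Bellman equation with the sets $D_x$. Taking limits along the times at which $x\in K$ is played gives $\mu_x\cdot Y_x[U]=0$.

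Choose a stationary policy $\pi\subseteq K$. Then $U=V^\pi_\mu$, and
$$\max_{p\in D_x}p\cdot Y^\pi_x\le0\qquad\text{for all }x\notin\pi .$$

Suppose first that all these inequalities are strict. Then $K=\pi$. By Lemma 4.2(a) and (b), every $x\notin\pi$ satisfies
$$\limsup_t\mathbb Q^*(x,b_t)\le\lim_tQ_t(x)<U(s_x)\le\liminf_t\mathbb V^*(s_x,b_t).$$
So from some time on, the Bayes-optimal pairs are exactly those of $\pi$, and the algorithm plays no others.

Suppose instead that one inequality is an equality. By Lemma 5.4(b), $U=\phi_z$ for some $z$. By Lemma 5.4(a), $Y_y[U]\equiv0$ for all $y\in K$. After the last play outside $K$, the function $U$ is therefore a fixed point of $T_t$, so $U_t=U$. By Lemma 4.2(c), no further step is a mistake.

*Each of (ii) and (iii) implies (i).* Suppose that $G(\beta)\not\subseteq C(\beta)$. Separating and adding a constant, we find $Y$ and $\tau$ with
$$\max_{p\in C(\beta)}p\cdot Y<0<p^\tau\cdot Y .$$
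Take one state and two actions with prior $\beta$. Action $a_1$ has rewards $Y$, and action $a_2$ has reward zero. Then $U_t=0$ and the algorithm plays $a_2$ forever.

Playing $a_1$ until time $\tau$ and $a_2$ afterwards has positive value, so $v=\mathbb V^*>0$. This value does not depend on the belief about $a_2$, whose outcomes affect nothing. Hence at every step
$$Q_t(a_2)=0<\gamma v=\mathbb Q^*(a_2,b_t)<v,$$
and both (ii) and (iii) fail. □

### 5.2. Separation of Actions

We now work under the assumptions of Theorem 5.3, with $\eta\ge H$. We need a quantitative form of Lemma 5.4 that applies to every policy on which BOLT might settle.

**Lemma 5.5** (Anti-concentration). *For every pair $x$, nonconstant vector $Y$ and interval $I$, we have $Pr(\mu_x\cdot Y\in I)\le n_0|I|/\mathrm{sp}(Y)$.*

*Proof.* Let $Y$ be largest at $i$ and smallest at $j$. Put $\sigma=\mu_x(i)+\mu_x(j)$ and $r=\theta(i)+\theta(j)-2\ge0$. The ratio $\mu_x(i)/\sigma$ has a Beta law and is independent of the remaining coordinates. Given those, $\mu_x\cdot Y$ is affine in this ratio, with slope $\sigma\,\mathrm{sp}(Y)$.

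The Beta density is at most $r+1$. This is clear for $r=0$. For $r>0$, its $r$-th root is concave and so lies above the tent function with the same peak, and integrating gives the bound. Finally, $E[1/\sigma]=(n-1)/(r+1)$. □

Define, in this order,
$$\delta_0=\frac\delta7,\qquad L=\ln\frac{2^SX}{\delta_0},\qquad\rho=\frac{n_0+L}{\eta},\qquad\Lambda=\min\{|\mathcal A|^S,\,e^{n_0X\rho}\},$$
$$\kappa=\frac{\delta_0}{16n_0X^3},\qquad\epsilon_1=\frac{\delta_0}{8n_0X\Lambda},\qquad N(\epsilon)=\Big\lceil\frac{2L}{\epsilon^2}+\frac{2(n_0+\eta)}{\epsilon}\Big\rceil,$$
$$\Gamma=N(\epsilon_1)+n_0+H,\qquad\epsilon_2=\frac{\kappa}{48H^2\Gamma^2}.$$
Also let $w^\pi=\max_{y\in\pi}\mathrm{sp}(Y^\pi_y)$.

**Lemma 5.6** (Good Event). *With probability at least $1-5\delta_0$, the following hold.*

*(E1) For $\epsilon\in\{\epsilon_1,\epsilon_2\}$, if $x$ has been played at least $N(\epsilon)$ times, then $|(p-\mu_x)\cdot Y|\le\epsilon\,\mathrm{sp}(Y)$ for all $p\in C_t(x)$ and all $Y$.*

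*(E2) For all $t$, $x$ and $Y$, $\ \max_{p\in C_t(x)}p\cdot Y\ge\mu_x\cdot Y-\rho\,\mathrm{sp}(Y)$.*

*(E3) For all $\pi$ and $x$, $\ \mathrm{sp}(Y^\pi_x)\ge\kappa w^\pi$.*

*(E4) There are no $\pi$ and $x\notin\pi$ such that $|\mu_x\cdot Y_x^\pi|\le2\epsilon_1\mathrm{sp}(Y^\pi_x)$ and, for all $y\notin\pi$, both $\mathrm{sp}(Y^\pi_y)>0$ and $\mu_y\cdot Y^\pi_y\le(\rho+\epsilon_1)\,\mathrm{sp}(Y^\pi_y)$.*

*Proof.* We bound the failure probability by $2\delta_0$ for (E1) and by $\delta_0$ for each of the others. For $B\subseteq\mathcal S$, let $Z_k$ count the entries in $B$ among the first $k$ of the stack of $x$, and let $q=\mu_x(B)$. We use Ville's inequality: a nonnegative supermartingale started at 1 ever reaches $c$ with probability at most $1/c$.

*(E1).* Given $\mu$, Hoeffding's lemma shows that $\exp(2\epsilon(Z_k-qk)-\epsilon^2k/2)$ is a supermartingale. So the probability that $Z_k/k-q\ge\epsilon/2$ for some $k\ge N(\epsilon)$ is at most $e^{-N(\epsilon)\epsilon^2/2}\le e^{-L}$. After $k\ge N(\epsilon)$ plays, each element of BOLT's set is within total variation $(n_0+\eta)/k\le\epsilon/2$ of the empirical distribution. Take a union bound over $x$, $B$ and the two values of $\epsilon$.

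*(E2).* Write $\max Y-Y$ as an integral of indicators of its level sets. By (3), it suffices that
$$Z_k+n_0\le(q+\rho)(k+\eta)$$
for all $k$, all $x$ and all nonempty $B$. Put $\lambda=\rho/(q+\rho)<1$. Since $q(e^\lambda-1)\le q\lambda/(1-\lambda)=\lambda(q+\rho)$, the process $\exp(\lambda(Z_k-(q+\rho)k))$ is a supermartingale. For given $x$ and $B$, the failure probability is thus at most $e^{-\rho\eta+n_0}=e^{-L}$.

*(E3).* Suppose that $\mathrm{sp}(Y^\pi_x)<\kappa w^\pi$. Since $\gamma\ge1/2$, we can write $V^\pi_\mu=-R_x/\gamma+c+e$, with $c$ constant and $\|e\|\le\kappa w^\pi$. The vectors $F_{x,y}=Y_y[-R_x/\gamma]$ are deterministic, and
$$Y^\pi_y=F_{x,y}-(1-\gamma)c+e_y,$$
where $e_y=\gamma e-e(s_y)$ has norm and span at most $2\kappa w^\pi$.

Let $y\in\pi$ attain $w^\pi$, and let $y'$ be another pair of $\pi$. Then $\mathrm{sp}(F_{x,y})\ge w^\pi/2>0$. Because $\mu_y\cdot Y^\pi_y=\mu_{y'}\cdot Y^\pi_{y'}=0$,
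$$|\mu_y\cdot F_{x,y}-\mu_{y'}\cdot F_{x,y'}|\le4\kappa w^\pi\le8\kappa\,\mathrm{sp}(F_{x,y}).$$
This last event no longer involves $\pi$. By Lemma 5.5 and independence, its probability is at most $16\kappa n_0$ for each of at most $X^3$ triples $(x,y,y')$.

*(E4).* This is an isolation argument, in the spirit of Mulmuley et al. (1987) and Beier & Vöcking (2006). Fix $\pi$ and $x$, and condition on the rows of $\pi$. The vectors $Y^\pi_y$ are then fixed, and the other rows are independent. Let $f_y$ be the conditional probability that $\mu_y\cdot Y^\pi_y<0$, and put $r=n_0(\rho+\epsilon_1)$. By Lemma 5.5, the conditional probability of the forbidden configuration is at most
$$4n_0\epsilon_1\prod_{y\notin\pi\cup\{x\}}\min\{1,f_y+r\}\le4n_0\epsilon_1\sum_Jr^{|J|}\prod_{y\notin\pi\cup\{x\}\cup J}f_y ,$$
where $J$ ranges over sets of pairs disjoint from $\pi\cup\{x\}$.

The expectation of the last product is at most the probability that $\pi$ is the unique optimal policy once $J\cup\{x\}$ is deleted from the MDP. For fixed $x$ and $J$, these probabilities sum over $\pi$ to at most 1. Summing over $\pi$, $J$ and $x$ gives $4n_0\epsilon_1X(1+r)^X$. The left-hand side also gives the bound $4n_0\epsilon_1X|\mathcal A|^S$. Since $e^{n_0X\epsilon_1}\le2$, the smaller of the two is at most $8n_0\epsilon_1X\Lambda=\delta_0$. □

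### 5.3. BOLT Makes Polynomially Many Mistakes

Call a step *early* if its pair has been played fewer than $N(\epsilon_2)$ times before. Call step $t$ *settled* if, for some $t'\le t$, no step in $[t',t]$ is early and every state occurs among $s_{t'},\dots,s_t$.

**Lemma 5.7** (Settled Steps). *Under (E1)–(E4), no settled step is a mistake.*

*Proof.* Let $K$ be the set of pairs played during $[t',t]$. Put $U=U_t$ and $w=\max_{y\in K}\mathrm{sp}(Y_y[U])$.

*A reference policy.* During $[t',t]$, the sets of the pairs outside $K$ do not change, and the pairs in $K$ satisfy (E1) with $\epsilon_2$. For $j\in[t',t]$ we get $\|T_jU-U\|\le2\epsilon_2w$, and hence $\|U_j-U\|\le2H\epsilon_2w$.

Each $y\in K$ is played at some such time $j$, when $\max_{p\in C_j(y)}p\cdot Y_y[U_j]=0$. Using (E1) again,
$$|p\cdot Y_y[U]|\le(4H+2)\epsilon_2w\le6H\epsilon_2w\qquad\text{for all }y\in K,\ p\in C_t(y)\cup\{\mu_y\}. \tag{4}$$
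If $w=0$, then $Y_y[U]\equiv0$ on $K$, and Lemma 4.2(c) finishes the proof.

Otherwise, choose a policy $\pi\subseteq K$ that contains a pair attaining $w$. By (1) and (4), $\|V^\pi_\mu-U\|\le6H^2\epsilon_2w\le w/4$, so $w^\pi\ge w/2>0$. Set
$$\xi=\frac{\kappa w^\pi}{4\Gamma^2}\ge6H^2\epsilon_2w .$$
By (1), Lemma 4.2(b) and (E3),
$$\|V^\pi_\mu-U\|\le\xi,\qquad\mathbb V^*(\cdot,b_t)\ge U-\xi,\qquad\mathrm{sp}(Y^\pi_y)\ge4\Gamma^2\xi\ \text{ for all }y. \tag{5}$$
In particular, $Y_y[U]-Y^\pi_y$ has norm and span at most $2\xi$. Since $\Gamma\ge1/\epsilon_1$, we also have $3\xi\le\epsilon_1\mathrm{sp}(Y^\pi_y)$.

*A mistake needs a well-sampled rival.* Let $I_y=\max_{p\in C_t(y)}p\cdot Y_y[U]\le0$. Suppose that step $t$ is a mistake. The pair played and a Bayes-optimal pair at $s_t$ are then different, so one of them, say $x$, is not in $\pi$. We claim that $I_x\ge-\xi$ and that $x$ has been played at least $N(\epsilon_1)$ times.

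This is clear if $x$ is the pair played. Otherwise $x$ is Bayes-optimal. Let $\theta$ be its current counts, with total $n$. By (5), Lemma 4.2(a) and Lemma 4.3,
$$-\xi\le\mathbb Q^*(x,b_t)-U(s_x)\le\max_{p\in C_{\eta^*}(\theta)}p\cdot Y_x[U]\le I_x-\frac{\mathrm{sp}(Y_x[U])}{(n+H)^2}.$$
The last step uses (3), the fact that all counts are at least 1, and $\eta\ge H=\eta^*+1$. Thus $I_x\ge-\xi$. Moreover, $\mathrm{sp}(Y_x[U])\ge(4\Gamma^2-2)\xi>\Gamma^2\xi$ and $I_x\le0$, which force $n+H>\Gamma$. So $x$ has been played more than $N(\epsilon_1)$ times.

*Such a rival cannot exist.* By (E2), every $y\notin\pi$ satisfies
$$\mu_y\cdot Y^\pi_y\le I_y+2\xi+\rho\,\mathrm{sp}(Y^\pi_y)\le(\rho+\epsilon_1)\,\mathrm{sp}(Y^\pi_y).$$
By (E1) and the claim,
$$|\mu_x\cdot Y^\pi_x|\le|I_x|+2\xi+\epsilon_1\mathrm{sp}(Y^\pi_x)\le2\epsilon_1\mathrm{sp}(Y^\pi_x).$$
All these spans are positive by (5). This contradicts (E4). □

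*Proof of Theorem 5.3.* It remains to count the unsettled steps. By Lemma 5.5, with probability at least $1-\delta_0$ every transition probability is at least $u=\delta_0/(n_0SX)$. Fix such a $\mu$.

There are at most $XN(\epsilon_2)$ early steps. Every other unsettled step falls in a period that starts at time 0 or just after an early step, and ends once all states have been seen. Each period starts at a stopping time and has expected length at most $S/u$. The expected number of unsettled steps is therefore at most $3XN(\epsilon_2)S/u$.

Combining Markov's inequality with Lemmas 5.6 and 5.7, with probability at least $1-7\delta_0=1-\delta$,
$$M\le\frac{3n_0S^2X^2N(\epsilon_2)}{\delta_0^2}.$$
The right-hand side is polynomially bounded in $X,H,n_0,\eta,1/\delta$ and $\Lambda$, and always $\Lambda\le|\mathcal A|^S$. If $\eta\ge n_0^2X$, then $n_0\ge S\ge2$ gives
$$\Lambda\le e^{1+L/n_0}\le2e\sqrt{X/\delta_0},$$
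which completes the proof. □

## 6. Examples

### 6.1. Too Little Optimism

This example proves the second claim of Theorem 5.2. Let $\eta<\eta^*$, and take two states and two actions. One pair $x$ at state 1 has counts $(n-1,1)$, and the other pairs have counts $(1,1)$. By Lemma 4.3 we can choose $n$ and $c$ with $p^\tau(2)<c<1/(n+\eta)$. Let $R_x(s')=c-\mathbf 1\{s'=2\}$, and let all other rewards be zero.

By (3), $U_t=0$ and BOLT never plays $x$, so it earns nothing. Consider instead playing $x$ until state 1 is left, and never again. This has a value $v>0$ at state 1, whatever the beliefs about the other pairs.

Let $\mathcal E_j$ be the event that BOLT makes a mistake at some time $t\ge j$. Gaps are at most $H$. So by (2), $Pr(\mathcal E_j\mid\mathcal F_t)\ge v/H^2$ whenever $t\ge j$ and $s_t=1$. State 1 is visited infinitely often, and Lévy's zero–one law gives $Pr(\mathcal E_j\mid\mathcal F_t)\to\mathbf 1_{\mathcal E_j}$. Hence every $\mathcal E_j$ occurs almost surely, and $M=\infty$. □

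### 6.2. Rare Rewards

This example shows that $1/\delta$ cannot be replaced by $\log(1/\delta)$ in Theorem 5.3. Fix $\eta>0$ and $\alpha>0$. Take two states, start in state 1, and give reward 1 for moving from 1 to 2 and zero otherwise. At state 1, action $a_i$ has counts $(1,i\alpha)$ for $i=1,2$. The other pairs have counts $(1,1)$. Constants below may depend on $\alpha$, $\eta$ and $\gamma$.

With probability $\Omega(m^{-3\alpha})$, both stacks at state 1 begin with $m$ returns to state 1. Work on this event, at times $t<m$.

We have $1+\gamma U_t(2)>\gamma U_t(1)$. Otherwise the Bellman equation would give $U_t(1)\le\gamma U_t(1)$, so $U_t(1)=0$, contradicting $U_t(2)\ge0$. BOLT therefore maximizes $(i\alpha+\eta)/(n_i+\eta)$, where $n_i$ is the total count of $a_i$. It follows that
$$n_i=\frac{i\alpha+\eta}{3\alpha+2\eta}\,t+O(1).$$
The predictive reward probabilities $p_i=i\alpha/n_i$ are then $O(1/t)$, and $p_2-p_1=\Omega(1/t)$ for large $t$.

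Under any policy started at time $t$, a reward occurs in the next $k$ steps with probability $O(k/t)$. Such rewards raise a predictive probability by $O(k/t)$. The expected reward $k$ steps ahead is thus at most $p_2+O(k^2/t^2)$. Always playing $a_2$ earns at least $(1-kp_2)\,2\alpha/(n_2+k)\ge p_2-O(k/t^2)$ at that step. The gap of $a_1$ is therefore at least $p_2-p_1-O(1/t^2)$, which is positive for large $t$.

BOLT plays $a_1$ a constant fraction of the time, so
$$Pr(M\ge m)=\Omega(m^{-3\alpha}).$$
For $\alpha=1$, the prior satisfies the assumptions of Theorem 5.3, and any valid bound must grow at least as $\delta^{-1/3}$. For $\alpha\le1/3$ and $\eta\ge\eta^*$, $M$ is almost surely finite but has infinite mean.

### 6.3. Tied Priors

Independence between pairs cannot be dropped, however large $\eta$ is. Take one state, two outcomes and three actions. Actions $a_1$ and $a_2$ share one uniformly distributed parameter, and $a_3$ has its own. The rewards are $c-\mathbf 1\{o=2\}$ for $a_1$, a constant $-\zeta<0$ for $a_2$, and zero for $a_3$, where $0<c<1/(2+\eta)$.

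BOLT plays $a_3$ forever. An alternative is to play $a_2$ for $k$ steps, and then to play $a_1$ forever if outcome 2 never appeared, and $a_3$ forever otherwise. For $k>1/c$ and $\zeta$ small enough, this has positive value. Hence $\mathbb Q^*(a_3,b_t)=\gamma\mathbb V^*<\mathbb V^*$, and every step of BOLT is a mistake.

## 7. Conclusion

Under independent priors with densities, a shrinking local rule eventually plays only Bayes-optimal actions on every problem if and only if its sets contain the Gittins sets. For BOLT this means $\eta\ge\gamma/(1-\gamma)$. With a polynomially larger $\eta$ and prior counts of at least 1, the number of mistakes is polynomial with high probability.

Two quantitative questions remain open. For $\eta$ of order $1/(1-\gamma)$, our bound may be exponential in the number of states, and we do not know whether this is necessary. We also do not know whether $E[M]$ is finite when all prior counts are at least 1.

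## References

Araya-López, M., Thomas, V., and Buffet, O. Near-optimal BRL using optimistic local transitions. In *Proc. of ICML*, 2012.

Beier, R. and Vöcking, B. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35(4), 2006.

Brezzi, M. and Lai, T.L. Incomplete learning from endogenous data in dynamic allocation. *Econometrica*, 68(6), 2000.

Chen, M., Frazzoli, E., Hsu, D., and Lee, W.S. POMDP-lite for robust robot planning under uncertainty. In *Proc. of ICRA*, 2016.

Duff, M. *Optimal learning: Computational procedures for Bayes-adaptive Markov decision processes*. PhD thesis, University of Massachusetts Amherst, 2002.

Duff, M. and Barto, A. Local bandit approximation for optimal learning problems. In *Proc. of NIPS*, 1996.

Gittins, J.C. Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society B*, 41(2), 1979.

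Kalikow, S. Generalized random walk in a random environment. *Annals of Probability*, 9(5), 1981.

Kawaguchi, K. and Araya-López, M. A greedy approximation of Bayesian reinforcement learning with probably optimistic transition model. arXiv:1303.3163, 2013.

Kolter, J. and Ng, A. Near-Bayesian exploration in polynomial time. In *Proc. of ICML*, 2009.

Lattimore, T. and Hutter, M. PAC bounds for discounted MDPs. In *Proc. of ALT*, 2012.

Lee, G., Choudhury, S., Hou, B., and Srinivasa, S. Bayes-CPACE: PAC optimal exploration in continuous space Bayes-adaptive Markov decision processes. arXiv:1810.03048, 2018.

Mulmuley, K., Vazirani, U., and Vazirani, V. Matching is as easy as matrix inversion. *Combinatorica*, 7(1), 1987.

Strehl, A.L., Li, L., and Littman, M.L. Reinforcement learning in finite MDPs: PAC analysis. *JMLR*, 10, 2009.

Varaiya, P., Walrand, J., and Buyukkoc, C. Extensions of the multiarmed bandit problem: the discounted case. *IEEE Transactions on Automatic Control*, 30(5), 1985.

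Weber, R. On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 2(4), 1992.
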